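# Search Heuristics Within a Depth Factor of Bayes-Optimal, for Independent Worlds and Their Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choudhury et al. posed the optimal heuristic problem: given a distribution of worlds, choose which vertex to expand next so that the expected number of expansions is as small as possible. They train heuristics by imitating a clairvoyant cost-to-go oracle, with no guarantee against the Bayes-optimal search policy. We determine, up to a constant factor, how well this problem can be approximated in polynomial time on graphs of fixed depth $d$ when different vertices have independent outcomes. A randomized policy achieves ratio $O(d)$ on every such directed graph, and ratio $d/200$ is NP-hard for every fixed $d\ge200$. Exact imitation of the cost-to-go oracle can lose a factor $\Omega(\sqrt n)$ on $n$ vertices already at depth 7.

For an explicitly given mixture of $M$ independent priors, our ratio is $O(d(1+\log M))$, with no separation assumption. The policy is a depth-first search guided by an oracle that knows the world but reports only what a blind search would find in it. Its running time is $n^{O(d)}$ times a polynomial in the input size, so it is polynomial for fixed depth and quasi-polynomial for polylogarithmic depth.

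## I. Introduction

When collision checks are expensive, the effort of a search based planner is the number of vertices it expands. Choudhury et al. [1] proposed minimizing the expectation of this number over the worlds a robot actually meets, and called the problem Opt-Heur. Their algorithm SaIL imitates an oracle that sees the whole map, and it performs well in experiments. Their analysis of search compares the learner with a "hallucinating" version of that oracle. It leaves open the question behind the problem:

> How close to the Bayes-optimal search effort can an efficiently computed heuristic get?

### A. Motivation

A clairvoyant oracle reports whether a short path exists beyond a vertex. A search needs to know whether such a path can be *found*. A region with many unlikely gaps probably contains an open one, yet locating it can take far longer than following a known detour.

Two effects make findability hard to compute. First, paths merge, so the value of a vertex depends on what has been explored through other vertices. Second, worlds are correlated, so a dead end may be worth expanding for what it reveals. Planning in belief space handles both effects, but takes time exponential in the number of expansions.

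### B. Key Idea

We keep the sampled worlds and change the label. In each sampled world, the oracle replays our own search below a candidate vertex and reports what it achieved. The search enters the vertex only if the average label exceeds a threshold of order $\delta$.

This rule limits effort, because every vertex entered is credited with expected gain $\delta$ and each unit of gain is credited to about $d$ vertices. It also limits what is missed. In an independent world, any subtree of a competitor's search can be run on its own, so the competitor gains only $O(\delta)$ per expansion over us. The simulations nest only as deep as the path is long.

For correlated priors we plan in an independent *median* prior, with a bonus for expansions that could refute it. As long as a quick solution remains likely, each such plan makes a constant amount of progress towards either finding the goal or identifying the mixture component.

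### C. Contributions

1. We show that exact cost-to-go imitation can lose a factor $\Omega(\sqrt n)$ at depth 7, even with independent edges (Section IV).
2. For independent priors, we match the utility of every policy with $k$ levels and $B$ expected expansions to within $\varepsilon$, using $O(kB/\varepsilon)$ expected expansions. This holds for every monotone submodular utility with values in $[0,1]$, in time exponential in $k$ (Section V-A).
3. For mixtures of $M$ independent priors, we approximate Opt-Heur at depth $d$ within $O(d(1+\log M))$, in polynomial time for fixed $d$ (Section V-B).
4. We show that a factor linear in $d$ is unavoidable, already for $M=1$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Section VI).

## II. Background

### A. Imitation of Privileged Teachers

The hallucinating oracle of [1] is the QMDP policy [2], which does not value information. Cai et al. [3] and Song et al. [4] give guarantees for distilling a privileged teacher when the hidden state is exactly or approximately decodable from the history. In search, most of the map is never revealed.

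### B. Search Under a Known Prior

Optimal search control satisfies a Bellman equation over histories; see Tuisov [5] for a recent account. Sparse sampling [6] solves such equations in time exponential in the horizon, which here is the search effort itself.

For Pandora's box with order constraints, Boodaghians et al. [7] give an optimal index policy on trees and a small constant inapproximability factor on acyclic graphs. Fried et al. [8] prove that the related stochastic Canadian traveller problem is PSPACE-complete. The approximation ratios they record grow at least linearly with the size of the graph.

When the prior is an explicit list of worlds, polylogarithmic ratios are known for adaptive routing in undirected graphs [9, 10]. An independent prior has exponentially many worlds, so these results do not cover it. Chawla et al. [11] treat mixtures of product distributions without a graph, under a separation assumption and in time exponential in the number of components.

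### C. Techniques That We Borrow

Our recursion is a stochastic relative of recursive greedy for directed and polymatroid Steiner trees [12, 13], implemented by nested rollouts [15]. Feeding a policy invented outcomes is familiar from adaptivity gaps [14]. The median prior plays the role of the majority outcome in [9, 10]. Its construction is the metric median of Nemirovski and Yudin, as presented in [18]. The upper bound in Lemma 2 is a form of Hellinger subadditivity [16, 17], and budget doubling is standard for latency objectives [22]. The hardness proof adapts the product construction of Halperin and Krauthgamer [19].

## III. Problem Formulation

### A. Worlds and Priors

Let $G=(V,E)$ be a directed graph with $n$ vertices and maximum out-degree $b$. It has a start $v_s$ and a goal $v_g\ne v_s$ with no outgoing edges. A *world* $\phi$ assigns to each vertex $v$ an outcome $\phi_v$ from a finite set. Expanding $v$ reveals $\phi_v$, which determines the valid successors of $v$ and may carry further information.

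A prior is *independent* if it is a product $\prod_vP_v$. Edges leaving the same vertex may be correlated. An obstacle shared by several edges can be modelled as a vertex of its own, whose check counts as an expansion. A *mixture of $M$ independent priors* has the form

$$P(\phi)=\sum_{\theta=1}^M\rho(\theta)\prod_{v}P_{\theta,v}(\phi_v).$$

Examples are a database of $M$ maps, and $M$ floor plans with independent clutter. The mixture is given by tables of total size $|P|$. Arithmetic operations, square roots and draws from a table take unit time.

A *history* $\psi$ records the outcomes on a set $S(\psi)$ of expanded vertices. For an independent prior $P$, let $P_\psi$ be the law obtained by drawing a world from $P$ and overwriting it with $\psi$. This is the posterior whenever $\psi$ has positive probability, and it is again independent.

### B. The Optimal Heuristic Problem

The *open list* initially holds $v_s$, and afterwards holds the unexpanded valid successors of expanded vertices. A search policy $\pi$ repeatedly expands an open vertex. It terminates when the goal becomes open or the list becomes empty, after $T(\pi)$ expansions.

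The *parent* of a vertex other than the start is the first expanded vertex that has it as a valid successor. This defines the search tree.

**Problem 1 (Opt-Heur [1]).** Minimize $\mathbb E\,T(\pi)$ over all search policies.

Write $\mathrm{OPT}$ for the minimum. Write $\mathrm{OPT}_d$ for the minimum over policies whose expanded vertices almost surely occupy at most $d$ levels of the search tree. The *depth* of $G$ is the largest number of non-goal vertices on a simple path from $v_s$. If the depth is at most $d$, then $\mathrm{OPT}_d=\mathrm{OPT}$.

### C. Rooted Policies and Utilities

A *policy rooted at $v$* is a possibly randomized search that begins by expanding $v$, keeps its own open list, and may stop at any time. It may expand the goal, whose outcome is trivial. We write $\Pi$ for the set it expands. It has *height* at most $k$ if $\Pi$ occupies at most $k$ levels of its tree.

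A *utility* is a monotone submodular function $F:2^V\to[0,1]$ that can be evaluated in polynomial time. Finding the goal corresponds to $F(S)=\mathbf 1\{v_g\in S\}$.

## IV. Choosing the Oracle

### A. Failure of the Cost-to-go Oracle

The clairvoyant cost-to-go of a vertex is the least number of expansions needed to reach the goal from it in a known world. The hallucinating oracle expands the open vertex with the least posterior expected cost-to-go. This is the rule that SaIL's regression aims to learn.

**Proposition 1.** *There are instances of depth 7 with independent edges on which $\mathrm{OPT}\le5$ and the hallucinating oracle makes $\Omega(\sqrt n)$ expansions.*

*Proof.* See Appendix A.

### B. Subtrees Are Policies

The following property of independent priors lets us compare a depth-first search with an arbitrary adaptive competitor.

**Lemma 1.** *Run a rooted policy under an independent prior. Let $u$ be a vertex that it expands with positive probability, and let $j\ge1$. Let $\Pi_{u,j}$ consist of $u$ and its expanded descendants fewer than $j$ levels below it. Conditional on $u$ being expanded, $\Pi_{u,j}$ has the law of the set expanded by some policy rooted at $u$ of height at most $j$.*

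*Proof.* See Appendix B.

## V. Approach

### A. Independent Worlds

Fix an independent prior $P$, a utility $F$ and $\delta\in(0,1]$. The oracle and the search are defined together, by induction on $k$.

**Definition 1 (Replay Oracle).** Given a history $\psi$, a world extending it, and a pair $(u,k)$, the replay oracle runs $\mathrm{Descend}(u,k)$ from $\psi$ in that world with fresh randomness. Its label is the resulting increase in the utility of the expanded set. We write $Q(\psi,u,k)$ for the mean label when the world is drawn from $P_\psi$.

Set $K=\lceil2/\delta^2\rceil$ and $m=\lceil\ln(4Kb/\delta)/(2\delta^2)\rceil$.

**Algorithm 1.** $\mathrm{Descend}(v,k)$, acting on the current history $\psi$.

```
1  if v has not been expanded, expand it and add its outcome to ψ
2  if k = 1, return
3  repeat at most K times:
4      for each valid successor u of v:
5          estimate Q(ψ,u,k−1) by averaging labels on m worlds drawn from P_ψ
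6      if no estimate is at least 2δ, return
7      call Descend(u,k−1) for a u with the largest estimate
```

The algorithm accesses $P$ only by sampling worlds. Replays happen in those sampled worlds and cost no real expansions. Below, a *call* means a real invocation of Descend, including the initial one. Each call makes at most one expansion.

**Theorem 1.** *Let $P$ be independent. Run $\mathrm{Descend}(v,k)$ from a history $\psi$ in a world drawn from $P_\psi$, and let $S$ be the final expanded set.*

1. *The expected number of calls is at most $2k/\delta$.*
2. *Every policy rooted at $v$ of height at most $k$, run in the same world with its own randomness, satisfies*
$$\mathbb E\,[F(S\cup\Pi)-F(S)]\le4\delta\,\mathbb E|\Pi|.$$
3. *The running time is $(2b/\delta)^{O(k)}\,\mathrm{poly}(n,|P|)$.*

*Proof.* See Appendix C.

For finding the goal, only the length of the competitor's solution matters. The graph itself may have any depth.

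**Corollary 1.** *Let $P$ be independent and $\varepsilon\in(0,1)$. Suppose that with probability $p$, some policy reaches the goal within $B$ expansions along a search-tree path of at most $k$ edges. Then Algorithm 1 finds a path with probability at least $p-\varepsilon$, using at most $8(k+1)(B+1)/\varepsilon$ expected expansions.*

*Proof.* Stop the competitor after $B$ expansions and let it expand the goal if found. By Lemma 1, its top $k+1$ levels have the law of a rooted policy. Apply Theorem 1 to $\mathrm{Descend}(v_s,k+1)$ with $F(S)=\mathbf 1\{v_g\in S\}$ and $\delta=\varepsilon/(4(B+1))$. ∎

### B. Correlated Worlds

Let $D(p,p')=1-\sum_x\sqrt{p(x)p'(x)}$ be the squared Hellinger distance. Its square root is a metric. The *transcript* of a policy consists of its private randomness and the outcomes it sees.

We first show that the ability of a policy to distinguish two independent priors is, up to constants, a coverage utility.

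**Lemma 2.** *Let $P,P'$ be independent priors, and put $c(S)=1-\prod_{v\in S}(1-D(P_v,P'_v))$. For any adaptive policy, let $a$ be the expectation under $P$ of $c$ on the expanded set. Let $z$ be the distance $D$ between its two transcript laws. Then $a/4\le z\le16a$.*

Next we choose one independent prior to compare with all components.

**Lemma 3.** *For distributions $p_1,\dots,p_M$ with probability weights $\rho$, one can find in polynomial time a median $\bar p$ among them such that, for every $\theta$,*

$$\rho\{\theta':D(p_\theta,p_{\theta'})\ge\tfrac14D(p_\theta,\bar p)\}\ge\tfrac12 .$$

*Proof.* See Appendix D for both lemmas.

At a history $\psi$, replace $\rho$ by its posterior and overwrite each component with $\psi$. The *median prior* $\bar P$ is the product of the medians $\bar P_v$ of $(P_{\theta,v})_\theta$. The associated utility is

$$F(S)=\mathbb E_{\theta\sim\rho}\Big[1-\mathbf 1\{v_g\notin S\}\prod_{v\in S}\big(1-D(P_{\theta,v},\bar P_v)\big)\Big].\tag{1}$$

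This is the probability that $S$ meets a certain random set, so it is monotone and submodular.

**Algorithm 2.** Search under a mixture. It stops as soon as the search terminates.

```
1  for B = 1, 2, 4, ...:                                  (a phase)
2      δ ← 2^(−14)/(B+1);   W ← 2^13 (d+1)/δ
3      repeat R = ⌈2^27 (1 + ln M)⌉ times:                (a round)
4          compute the median prior and the utility (1)
5          run Descend(v_s, d+1) for this prior and utility in the
           real world, halting it before call number W+1
6      expand B arbitrary open vertices
```

**Lemma 4.** *Suppose that at the start of a round, some policy rooted at $v_s$, of height at most $d+1$ and with at most $B+1$ expansions, expands the goal with posterior probability at least $1/8$. Let $g$ be the probability that the round, run to completion, expands the goal. Let $I$ be the mutual information between $\theta$ and the transcript of the round. Then $g+I\ge2^{-24}$.*

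*Proof.* See Appendix E.

**Theorem 2.** *For every directed graph, every explicitly given mixture of $M$ independent priors and every $d\ge1$, Algorithm 2 satisfies*

$$\mathbb E\,T\le O\big(d\,(1+\ln M)\big)\cdot\mathrm{OPT}_d$$

*and runs in time $n^{O(d)}\,\mathrm{poly}(|P|)$. The implied constants are absolute. On graphs of depth at most $d$, the comparison is with the Bayes-optimal policy.*

*Proof.* See Appendix F.

## VI. The Depth Factor Is Necessary

**Theorem 3.** *Fix $d\ge200$. On acyclic graphs of depth at most $d$ with independent edges, it is NP-hard to approximate $\mathrm{OPT}$ within a factor $d/200$. No randomized polynomial-time policy achieves this ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* See Appendix G.

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Theorems 2 and 3 show that the best polynomial-time ratio for independent worlds of fixed depth $d$ is $\Theta(d)$.

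## VII. Discussion and Future Work

### A. When does a clairvoyant oracle lead to a good heuristic?

Proposition 1 has no correlations, so its failure is not a lack of information gathering. The oracle takes credit for paths that the learner cannot find. Replay labels remove this defect up to a depth factor. Correlation is a separate difficulty, and the utility (1) handles it at a further factor $O(1+\log M)$. We do not know whether that factor is necessary. Our constants are very large and we have not optimized them.

### B. Can the simulation be replaced by learning?

The proof of Theorem 1 uses the estimates only through their accuracy, so a regressor that is uniformly accurate to $\delta$ could replace them. Small error on the training distribution is not enough for our proof, which also examines branches that the search never enters. We prove no guarantee of that weaker kind.

### C. What about long paths?

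Our running time is exponential in the depth, so the algorithm is not practical on large lattices. Deterministic Steiner problems avoid this dependence by shortcutting a solution to logarithmic height. Uncertain edges cannot be shortcut in the same way. We do not know whether a ratio polynomial in $d$ is achievable in quasi-polynomial time at every depth.

## Appendix A. Proof of Proposition 1

Let $N\ge5$. The start has edges to $N$ hubs and to the head of a corridor $c_1\to c_2\to c_3\to c_4\to v_g$. Each hub has edges to $N$ private leaves, and each leaf has an edge to $c_1$. All these edges are always valid. Each leaf also has an edge to the goal, valid independently with probability $1/N$. Thus $n=N^2+N+6$, the depth is 7, and the corridor gives $\mathrm{OPT}\le5$.

The expected cost-to-go is 4 at $c_1$ and $5-4/N>4$ at an unexpanded leaf. At an unexpanded hub it is $2+4(1-1/N)^N\le2+4/e<4$. The hallucinating oracle therefore expands all $N$ hubs before any leaf or corridor vertex. ∎

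## Appendix B. Proof of Lemma 1

Simulate the given policy. When it expands a vertex of $\Pi_{u,j}$, expand that vertex in the real world and pass on the outcome. When it expands any other vertex, answer with a private draw from that vertex's marginal.

Membership in $\Pi_{u,j}$ is known before the expansion, because the parent is already determined. No vertex is expanded twice. Hence every answer is a fresh draw from the correct marginal, and the simulated run has the original law.

No real expansion precedes that of $u$. Whether $u$ is expanded therefore depends only on private randomness, and we may condition that randomness on this event. Every other real expansion has its parent in $\Pi_{u,j}$, joined to it by an edge that is valid in the real world. The real expansions thus form a policy rooted at $u$, with the same parents and with height at most $j$. ∎

## Appendix C. Proof of Theorem 1

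Say that an estimate is *accurate* if it is within $\delta$ of its mean. Labels lie in $[0,1]$. By Hoeffding's inequality, conditional on the past, an estimate is inaccurate with probability at most $2e^{-2m\delta^2}\le\delta/(2Kb)$.

The *gain* of a call is the increase in utility while it runs. A call $\mathrm{Descend}(u,j)$ made at history $\chi$ is *sound* if $Q(\chi,u,j)\ge\delta$. Soundness is determined when the call begins, and its conditional expected gain is then $Q(\chi,u,j)$. Calls with the same $j$ occupy disjoint time intervals, so their gains sum to at most 1. Consequently,

$$\mathbb E[\text{number of sound calls with second argument }j]\le1/\delta.\tag{2}$$

**Part 1.** Let $N$ be the number of calls, which is bounded because $K$ and $k$ are finite. Each pass through the loop either makes a call or ends one, so there are at most $2N$ passes. A pass makes an unsound call only if one of its estimates is inaccurate. This has conditional probability at most $\delta/(2K)\le1/4$. With (2),

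$$\mathbb EN\le1+(k-1)/\delta+\tfrac12\mathbb EN,$$

which gives $\mathbb EN\le2k/\delta$.

**Part 2.** We prove by induction on $k$, for all $\psi$, $v$ and competitors, the stronger inequality

$$\mathbb E[F(S\cup\Pi)-F(S)]\le4\delta\,\mathbb E|\Pi|-3\delta.\tag{3}$$

If $k=1$, then $\Pi=\{v\}\subseteq S$ and (3) reads $0\le\delta$.

Let $k>1$, and let $\psi'$ be the history when the initial call returns. Call $\psi'$ *good* if $Q(\psi',u,k-1)\le3\delta$ for every valid successor $u$ of $v$.

The loop of the initial call computes at most $Kb$ estimates, so all are accurate except with probability $\delta/2$. If they are all accurate, then either the loop exits at line 6 and $\psi'$ is good, or it makes $K$ sound calls. By (2) and Markov's inequality, the latter has probability at most $1/(\delta K)\le\delta/2$. So $\psi'$ is good with probability at least $1-\delta$.

Condition on a good $\psi'$. The world now has law $P_{\psi'}$, the set $S=S(\psi')$ is fixed, and the competitor's randomness is still independent of the world. The set $\Pi\setminus\{v\}$ is partitioned into the subtrees $\Pi_u$ of the valid successors $u\ne v$ of $v$, where $\Pi_u$ is empty if the competitor does not expand $u$. Since $v\in S$, submodularity gives

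$$F(S\cup\Pi)-F(S)\le\sum_u\big[F(S\cup\Pi_u)-F(S)\big].\tag{4}$$

Fix a $u$ that is expanded with positive probability. By Lemma 1 for $P_{\psi'}$, the law of $\Pi_u$ given $\Pi_u\ne\emptyset$ is that of the set $\Pi'$ expanded by a policy rooted at $u$ of height at most $k-1$. Let $S'$ be the set that $\mathrm{Descend}(u,k-1)$ would produce from $\psi'$ in the same world as this policy. By monotonicity, goodness and the induction hypothesis,

$$
\begin{aligned}
\mathbb E[F(S\cup\Pi')-F(S)]&\le\mathbb E[F(S')-F(S)]+\mathbb E[F(S'\cup\Pi')-F(S')]\\
&\le3\delta+\big(4\delta\,\mathbb E|\Pi'|-3\delta\big)=4\delta\,\mathbb E|\Pi'|.
\end{aligned}
$$

Because $S$ is fixed, the two ends of this inequality depend only on the law of $\Pi'$. Multiply by $\Pr(\Pi_u\neq\emptyset\mid\psi')$, sum over $u$, and use (4):

$$\mathbb E[F(S\cup\Pi)-F(S)\mid\psi']\le4\delta\,\big(\mathbb E[\,|\Pi|\mid\psi']-1\big).$$

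If $\psi'$ is not good, the left side is at most 1 and the right side is nonnegative. Averaging over $\psi'$ gives the bound $4\delta(\mathbb E|\Pi|-1)+\delta$, which is (3).

**Part 3.** An invocation with argument $k$ starts at most $K(bm+1)$ real or replayed invocations with argument $k-1$. Each needs polynomial additional work. ∎

## Appendix D. Proofs of Lemmas 2 and 3

**Lemma 2.** Let $p,p'$ be the two transcript laws and put $\Delta=\sqrt p-\sqrt{p'}$, so that $\sum\Delta^2=2z$. All sums range over transcripts.

Define a third independent prior with marginals $\sqrt{P_vP'_v}/(1-D(P_v,P'_v))$, choosing a marginal arbitrarily if the denominator is zero. Let $r$ be the transcript law under this prior. The probability of a transcript is the probability of its private randomness times a product over the expanded vertices. Hence

$$\sqrt{pp'}=r\,(1-c),\qquad z=\sum rc.\tag{5}$$

Since $p\le2\sqrt{pp'}+\Delta^2$, we get

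$$a=\sum pc\le2\sum r(1-c)c+2z\le4z.$$

For the other direction, interrupt the policy just before any expansion that would make $c$ exceed $1/2$. Let $z_0$ and $a_0\le a$ be the quantities for the interrupted policy. On its transcripts $c\le1/2$, so (5) gives $r\le2\sqrt{pp'}$. We also have

$$\sqrt{pp'}=p-\sqrt p\,\Delta\le2p+\Delta^2/4.\tag{6}$$

Therefore $z_0\le\sum2c\,(2p+\Delta^2/4)\le4a_0+z_0/2$, and so $z_0\le8a$.

Under $P$, an interruption has probability at most $2a$, by Markov's inequality applied to the final value of $c$. Transcripts that are not interrupted are common to both policies. Applying (6) to the remaining transcripts of the interrupted policy,

$$z\le z_0+\sum_{\text{interrupted}}\sqrt{pp'}\le z_0+4a+z_0/2\le16a.\qquad∎$$

**Lemma 3.** Use the metric $\sqrt D$. Choose $\bar p$ among the $p_\theta$ to minimize the radius $s$ of the smallest closed ball around it with weight at least $1/2$. Fix $\theta$, and let $t$ be the distance from $p_\theta$ to $\bar p$.

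If $t\ge2s$, every point of that ball is at distance at least $t-s\ge t/2$ from $p_\theta$. If $t<2s$, minimality of $s$ implies that the open ball of radius $s$ around $p_\theta$ has weight below $1/2$. Every point outside it is at distance at least $s>t/2$. Squaring gives the claim in both cases. ∎

## Appendix E. Proof of Lemma 4

Everything is conditional on the history at the start of the round. Let $c_\theta$ be the function of Lemma 2 for the pair $(P_\theta,\bar P)$, and let $c_{\theta\theta'}$ be that for $(P_\theta,P_{\theta'})$. For a given policy, let $z_\theta$ and $z_{\theta\theta'}$ be the corresponding transcript distances. By (1),

$$\max\{\mathbf 1\{v_g\in S\},\,\mathbb E_\theta c_\theta(S)\}\le F(S)\le\mathbf 1\{v_g\in S\}+\mathbb E_\theta c_\theta(S).\tag{7}$$

For any two laws and any event $A$, summing $p\le2p'+2(\sqrt p-\sqrt{p'})^2$ gives

$$p(A)\le2p'(A)+4D(p,p').\tag{8}$$

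Write $\bar F(\pi)$ for the expected utility of a policy $\pi$ under $\bar P$.

**Step 1: the competitor has utility in the median prior.** Let $\pi$ be the policy in the hypothesis. On outcomes that are impossible under the mixture, extend it arbitrarily, stopping it before it would exceed its height or budget. By (8), Lemma 2 and (7),

$$\tfrac18\le2\bar P(v_g\in\Pi)+4\,\mathbb E_\theta z_\theta\le2\bar F(\pi)+64\bar F(\pi).$$

Thus $\bar F(\pi)\ge1/528$.

**Step 2: so does the round.** Let $\sigma$ be the policy of the round. By part 2 of Theorem 1, the unhalted search loses at most $4\delta(B+1)=2^{-12}$ against $\pi$ under $\bar P$. By part 1 and Markov's inequality, it is halted with probability at most $2^{-12}$. Hence

$$\bar F(\sigma)\ge1/528-2^{-11}\ge2^{-10}.$$

**Step 3: utility implies progress.** From now on, transcript distances refer to $\sigma$. By (7), (8) and Lemma 2,

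$$\bar F(\sigma)\le2g+8\,\mathbb E_\theta z_\theta.\tag{9}$$

Fix $\theta$ and a set $S$, and let $x=\sum_{v\in S}D(P_{\theta,v},\bar P_v)$. If $x>0$, let $f(\theta')\in[0,1]$ be the fraction of this sum contributed by vertices with $D(P_{\theta,v},P_{\theta',v})\ge\frac14D(P_{\theta,v},\bar P_v)$. Lemma 3 gives $\mathbb E_{\theta'}f\ge1/2$. Using $1-e^{-y}\ge\frac12\min(1,y)$,

$$c_{\theta\theta'}(S)\ge\tfrac12\min(1,xf/4)\ge\tfrac f8\min(1,x)\ge\tfrac f8\,c_\theta(S).$$

So $c_\theta\le16\,\mathbb E_{\theta'}c_{\theta\theta'}$, which also holds when $x=0$. Take expectations under $P_\theta$ and apply both directions of Lemma 2:

$$z_\theta\le16\,\mathbb E_{P_\theta}c_\theta\le256\,\mathbb E_{\theta'}\mathbb E_{P_\theta}c_{\theta\theta'}\le2^{10}\,\mathbb E_{\theta'}z_{\theta\theta'}.$$

Let $p_\theta$ be the transcript law under $P_\theta$, and let $p=\mathbb E_\theta p_\theta$. The triangle inequality for $\sqrt D$ and the bound $\mathrm{KL}\ge2D$ give

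$$\mathbb E_{\theta,\theta'}z_{\theta\theta'}\le4\,\mathbb E_\theta D(p_\theta,p)\le2\,\mathbb E_\theta\mathrm{KL}(p_\theta\|p)=2I.$$

Substituting into (9) yields $2^{-10}\le2g+2^{14}I$, and therefore $g+I\ge2^{-24}$. ∎

## Appendix F. Proof of Theorem 2

We may assume that $\mathrm{OPT}_d$ is finite. Fix a deterministic policy attaining it, and let $T^*$ be its effort, a function of the world.

Consider a phase with budget $B$, conditional on the history at its start. Let $A$ be the event that the fixed policy, run from scratch, finds the goal within $B$ expansions. Call a round *promising* if it is started and $A$ has posterior probability at least $1/8$ at that time. Lemma 4 applies to every promising round.

For the analysis, let the round in which the search terminates run to completion. The quantities $g$ of all rounds have expected sum at most 1, since the goal is found in at most one round. By the chain rule, the quantities $I$ have expected sum at most $\ln M$. So the expected number of promising rounds is at most $2^{24}(1+\ln M)$. The probability that all $R$ rounds are promising is therefore at most $1/8$.

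Conditioning on the history at the first started round that is not promising shows that $A$ occurs together with such a round with probability at most $1/8$. Hence

$$\Pr(A\text{ occurs and the search survives the phase})\le1/4.$$

If $T^*\le B$ and $A$ fails, then the world has no path and at most $B$ reachable vertices. In that case the search has terminated by the end of line 6.

Let $u_j$ be the probability that the search survives the phase with $B=2^j$, and put $u_{-1}=1$. We have shown that

$$u_j\le\Pr(T^*>2^j)+u_{j-1}/4.$$

Line 6 makes $u_j=0$ once $2^j\ge n$, so $\Sigma=\sum_{j\ge0}2^ju_{j-1}$ is finite. Since $\sum_j2^j\,\mathbf 1\{2^j<T^*\}\le2T^*$,

$$\Sigma=1+2\sum_{j\ge0}2^ju_j\le1+4\,\mathbb ET^*+\Sigma/2.$$

As $T^*\ge1$, this gives $\Sigma\le10\,\mathrm{OPT}_d$.

A phase makes at most $RW+B=O(d(1+\ln M)B)$ expansions, which proves the bound on $\mathbb E\,T$. Every phase has $B<2n$, so $1/\delta=O(n)$, and part 3 of Theorem 1 gives the running time. ∎

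## Appendix G. Proof of Theorem 3

We use Feige's theorem [20] in the form given by Feige, Lovász and Tetali [21]. For all constants $c,\eta>0$, given sets $S_1,\dots,S_N\subseteq U$ and an integer $k$, it is NP-hard to distinguish the following cases.

- **Yes:** some $k$ of the sets cover $U$.
- **No:** for every $\ell\le ck$, any $\ell$ sets cover at most a fraction $1-(1-1/k)^\ell+\eta$ of $U$.

We may take $c$ large and solve instances with bounded $k$ by enumeration. After adjusting $\eta$, we may thus assume that $k\ge2$ and that the No bound is $1-e^{-\ell/k}+\eta$ for all $\ell\ge0$. Put $h=\lfloor d/2\rfloor-2$ and $\eta=(h+1)^{-2}$.

**A covering inequality.** Consider the tree of words of length at most $h$ over $\{1,\dots,N\}$. The leaf $(i_1,\dots,i_h)$ *covers* $S_{i_1}\times\dots\times S_{i_h}\subseteq U^h$. Take a prefix-closed set of words with $n_j$ words of length $j$, and let $y$ be the fraction of $U^h$ that its leaves of length $h$ cover. We claim that in the No case

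$$y\le\frac5{(h+1)^2}\sum_{j=0}^h\frac{n_j}{k^j}.\tag{10}$$

For a word $w$ of length $j$ in the set, let $y(w)$ be the fraction of $U^{h-j}$ covered, in the last $h-j$ coordinates, by the length-$h$ words of the set below $w$. For $j=h$ this equals 1.

Let $j<h$. For a fixed suffix in $U^{h-j-1}$, let $\ell$ be the number of children of $w$ that cover it. For any $\lambda\in(0,1]$, the fraction of its one-coordinate extensions covered by $w$ is at most

$$1-e^{-\ell/k}+\eta\le\lambda\ell/k+(1-\lambda)^2+\eta.$$

Here we used $\max_x(1-e^{-x}-\lambda x)=1-\lambda+\lambda\ln\lambda\le(1-\lambda)^2$. Average over suffixes and sum over $w$. With $y_j=k^{-j}\sum_{|w|=j}y(w)$, this gives

$$y_j\le\lambda_jy_{j+1}+\big((1-\lambda_j)^2+\eta\big)\,n_j/k^j.$$

Choose $\lambda_j=\big(\frac{h-j}{h+1-j}\big)^2$. Then $\prod_{i<j}\lambda_i=\big(\frac{h+1-j}{h+1}\big)^2$ and $1-\lambda_j\le\frac2{h+1-j}$. Unrolling from $y=y_0$ to $y_h=n_h/k^h$ proves (10).

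**The instance.** Let $C=(k|U|)^h$ and $J=10(h+1)C^2$. A *block* is built as follows.

- There is a vertex for each word and for each tuple in $U^h$.
- Each word $w$ has $J$ gate vertices. The parent of $w$ has an always valid edge to each of them. For the empty word, the parent is $v_s$.
- Each gate of $w$ has an edge to $w$, valid with probability $k^{|w|}/C$.
- Each word of length $h$ has always valid edges to the tuples it covers.
- Each tuple has an edge to $v_g$, valid with probability $|U|^{-h}$.

All edges are independent. If a block has $n_0$ vertices, the graph consists of $n_0$ blocks sharing only $v_s$ and $v_g$. It is acyclic, has depth at most $2h+4\le d$, and has polynomial size for fixed $d$.

**The Yes case.** In one block, follow the $k$-ary subtree given by the cover. For each word in it whose parent was reached, expand gates until one succeeds or none remain, and expand the word if it was reached. Finally expand all tuples reached. The expected effort is at most

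$$\sum_{j=0}^hk^j(C/k^j+1)+|U|^h\le3(h+1)C.$$

The probability that all gates of some word in this subtree fail is at most $(h+1)k^he^{-J/C}\le1/10$. The probability that no tuple has a valid edge to the goal is at most $1/e$. So the block succeeds with probability at least $1/2$. Try the blocks in turn, and search exhaustively if all fail. This gives

$$\mathrm{OPT}\le1+6(h+1)C+2^{-n_0}(n_0^2+2)\le8(h+1)C.$$

**The No case.** Let $A=(h+1)^2C/5$, and stop any policy after $B\le A$ expansions. Its open list cannot be empty, since $v_s$ has more than $A$ valid successors.

The words reached in each block form a prefix-closed set. Let $n_j$ now count the reached words of length $j$ over all blocks. Each expansion of a gate of such a word succeeds with conditional probability $k^j/C$, so $\sum_j\mathbb E\,n_j/k^j\le B/C$. Only covered tuples can be expanded, and each reaches the goal with conditional probability $|U|^{-h}$. Summing (10) over the blocks,

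$$\Pr(T\le B)\le\frac5{(h+1)^2}\cdot\frac BC=\frac BA.$$

Therefore

$$\mathrm{OPT}\ge\sum_{B=0}^{\lfloor A\rfloor}(1-B/A)\ge A/2=(h+1)^2C/10.$$

**Conclusion.** The two cases differ by a factor of at least $(h+1)/80\ge(d-3)/160>d/200$, which proves NP-hardness. The effort of any policy lies between 1 and $n$, so polynomially many simulations estimate its mean to any fixed relative accuracy. A randomized polynomial-time policy with ratio $d/200$ would therefore distinguish the two cases with bounded error. ∎
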